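# Achieving Dimension-Free Byzantine Resilience via Granularity-Agnostic Model Aggregation

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated learning (FL) relies on a server to average updates that an attacker may have altered. Robust aggregation rules commit in advance to a granularity: whole updates, layers, or single coordinates. The attacker need not respect this choice. We study attacks that overwrite an arbitrary pattern of (client, coordinate) entries, possibly touching every layer of every client. Among all families of patterns that are symmetric in the clients, we characterize those that can be withstood with an error independent of the dimension and of the number of clients.

We also propose Granularity-Agnostic Model Aggregation (GAMA), a polynomial-time rule that withstands all of them. If any rule, efficient or not, has robustness coefficient $K$ against such a family, then GAMA, given only $K$, has a coefficient bounded by a function of $K$ alone. This function is exponential in a power of $K$, which is unavoidable.

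For block attacks, GAMA is optimal up to a constant factor. Suppose the attacker splits the coordinates into $G$ blocks and corrupts a different $\varepsilon$-fraction of the clients in each. The optimal coefficient is $\Theta(\varepsilon G)$ if the server knows the blocks and $\Theta(\varepsilon G+\varepsilon^2G^2)$ if it does not. The same coefficients determine the error floor of non-convex training.

## 1. Introduction

In FL, $n$ clients send $d$-dimensional updates to a server, which needs their average. A Byzantine attacker overwrites part of this $n\times d$ matrix. A robust aggregation rule should keep the squared error below $\kappa$ times the largest directional variance of the clean updates. Since models are large, one wants $\kappa$ to be *dimension-free*, meaning bounded independently of $d$ and $n$.

Existing rules differ in the unit that they accept or reject. Model-wise rules judge whole updates [3]. The best of them are dimension-free [4, 5, 6], but they need most clients to be entirely clean. Coordinate-wise rules [2] tolerate a different corrupted minority in each coordinate [9], but their coefficient grows with the dimension. Xu, Zhang and Hu [1] proposed LASA as a compromise. It selects a separate set of clients in each layer, so a client with one suspicious layer still contributes the others.

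This design raises the question of which granularity is right. Faults may follow layers, but they may also follow shards, network packets, or the rows or columns of a weight matrix, and the server may not know which. With five secret blocks, an attacker who corrupts 20% of the clients in each block can reach every layer of every client. No selection of whole updates or whole layers then has a finite coefficient, while coordinate-wise rules still pay for the dimension. We therefore ask: *against which attacks is dimension-free aggregation possible, and can one efficient rule handle all of them?*

We answer both questions with **GAMA** (**G**ranularity-**A**gnostic **M**odel **A**ggregation). GAMA assigns a vector to each client and to each coordinate, and uses their inner product as a real-valued mark of corruption. It never has to recover the attacker's blocks. Our contributions are as follows.

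- We show that a client-symmetric threat model admits dimension-free aggregation **if and only if** its patterns have such marks of bounded cost. Whenever this holds, GAMA is dimension-free and runs in polynomial time, without being told the threat model (Theorems 1 and 2). An exponential loss is necessary for any rule this general (Theorem 3).
- We determine the price of unknown granularity up to constants. Hiding the blocks **squares** the optimal coefficient once it exceeds one, and GAMA attains this optimum (Theorem 4).
- We derive matching upper and lower bounds on the error floor of non-convex FL (Theorem 5).

## 2. Related Works

**Attacks on parts of an update.** Xie, Koyejo and Gupta [9] let the Byzantine clients vary across coordinates and defend with median-type rules. In statistics this is cellwise contamination [10]. The closest work on its limits is by Liu, Park, Rekatsinas and Tzamos [11]. They constrain the number of corrupted entries and exploit structure in Gaussian data. We assume only bounded covariance and ask which structure of the *attack* matters.

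Hu and Reingold [12] combine whole-row outliers with missing entries, and Verchand et al. [14] treat multiple missingness patterns. The locations of missing entries are visible, whereas our patterns are hidden. Pittas and Pensia [13] allow every row to be perturbed, but by an amount that is bounded on average and enters the error. Our corrupted values are arbitrary.

**Existing defense methods.** Against an $\varepsilon$-fraction of corrupted rows, spectral methods achieve $\kappa=O(\varepsilon)$ [4, 5]. The spectral robustness criterion is used for distributed learning in [6, 7]. Choudhary, Kolluri and Saxena [8] show that applying such methods chunk by chunk brings back a dependence on the dimension. The analysis of LASA [1] assumes one set of malicious clients and a norm bound on their updates. To our knowledge, no earlier rule is known to be dimension-free against hidden blocks once most clients are affected.

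**Tools.** Lemma 1 is the classical modulus-of-continuity argument of Donoho and Liu [15]. Lemma 2 adapts Pietsch's domination argument [16]. Chen, Valiant and Valiant [17] also obtain averaging weights from a semidefinite program, in a model with known sampling locations. Our marks are modeled on the factorization norm $\gamma_2$ [18]. We turn an identifiability proof into an algorithm by the sum-of-squares method of [19, 20].

## 3. Our Solution: GAMA

**Attack patterns.** Let $X\in\mathbb R^{n\times d}$ have the clean updates $X_i$ as rows, and write $\mathbb E_i$ for the average over $i\in[n]$. Put
$$\bar X=\mathbb E_iX_i,\qquad \Sigma(X)=\mathbb E_i(X_i-\bar X)(X_i-\bar X)^\top,\qquad \lambda(X)=\|\Sigma(X)\|_{\rm op}.$$

A *pattern* is a set $M\subseteq[n]\times[d]$. A matrix $Y$ is an *$M$-corruption* of $X$ if it agrees with $X$ outside $M$. A *threat model* $\mathcal M$ is a nonempty family of patterns. It is *anonymous* if it is closed under permutations of the clients, so that nobody is trusted in advance. The attacker sees $X$ and then chooses $M\in\mathcal M$ and $Y$. The server sees only $Y$.

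**Soft covers.** Searching over patterns is a combinatorial problem. We replace the indicator of a pattern by a real matrix with a cheap factorization.

**Definition 1 (Cover).** Let $t>0$ and $0<\delta\le 1/2$. A *$(t,\delta)$-cover* of $M$ consists of Euclidean vectors $a_1,\dots,a_n,b_1,\dots,b_d$ such that, with $Z_{ij}=\langle a_i,b_j\rangle$:

1. $Z_{ij}=1$ for all $(i,j)\in M$;
2. $\mathbb E_iZ_{ij}^2\le\frac12-\delta$ for all $j$;
3. $\|b_j\|\le1$ for all $j$, and $\mathbb E_i\|a_i\|^4\le t$.

Condition 2 is a soft honest-majority requirement in each coordinate. Condition 3 limits how freely the corrupted set changes between coordinates.

We may set $a_i=0$ for clients untouched by $M$. Every other client has $\|a_i\|\ge1$, so we may assume that $\mathbb E_i\|a_i\|^2\le t$ as well. After projecting onto the span of the $a_i$, we may also assume that all the vectors lie in $\mathbb R^n$.

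**Aggregation.** Ideally, the server would find a cover and a matrix of least variance that agrees with $Y$ wherever the mark is not 1. GAMA solves a convex relaxation of this problem.

Take indeterminates $\hat X\in\mathbb R^{n\times d}$ and $\hat a_i,\hat b_j\in\mathbb R^n$, and put $\hat Z_{ij}=\langle\hat a_i,\hat b_j\rangle$. We look for a linear functional $\tilde{\mathbb E}$ on polynomials of degree at most 6 in these indeterminates. Below, $q$ ranges over polynomials of degree at most 1.

- **(P1)** $\tilde{\mathbb E}[1]=1$, and $\tilde{\mathbb E}[p^2]\ge0$ whenever $\deg p\le3$.
- **(P2)** $\tilde{\mathbb E}[q\,(1-\hat Z_{ij})(\hat X_{ij}-Y_{ij})]=0$ for all $i,j$.
- **(P3)** $\tilde{\mathbb E}[q^2(\frac12-\delta-\mathbb E_i\hat Z_{ij}^2)]\ge0$ and $\tilde{\mathbb E}[q^2(1-\|\hat b_j\|^2)]\ge0$ for all $j$.
- **(P4)** $\tilde{\mathbb E}[\mathbb E_i\|\hat a_i\|^2]\le t$ and $\tilde{\mathbb E}[\mathbb E_i\|\hat a_i\|^4]\le t$.
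- **(P5)** $\tilde{\mathbb E}[u^\top\Sigma(\hat X)u]\le\ell\,\tilde{\mathbb E}\|u\|^2$ for every vector $u$ of $d$ polynomials of degree at most 2.
- **(P6)** $|\tilde{\mathbb E}[m]|\le B^6$ for every monomial $m$, where $B=1+(nt)^{1/4}+\max_{i,j}|Y_{ij}|+2\sqrt{n\lambda(Y)}$.

> **Algorithm 1: GAMA$(t,\delta)$**
>
> **Require:** received matrix $Y$, budget $t$, margin $\delta$.
> 1. Find the least $\ell\in[0,\lambda(Y)]$ for which (P1)–(P6) are feasible.
> 2. Take a feasible $\tilde{\mathbb E}$ for this $\ell$.
> 3. **Return** $\tilde{\mathbb E}[\mathbb E_i\hat X_i]$.

Evaluation at $(Y,0,0)$ is feasible for $\ell=\lambda(Y)$, and the least $\ell$ exists by compactness. For fixed $\ell$, the constraints form a semidefinite program of polynomial size. Appendix A.7 discusses numerical precision.

## 4. Robustness and Resilience Analysis of GAMA

### 4.1 Robustness analysis of GAMA

**Definition 2 ($\kappa$-robustness).** A rule $F:\mathbb R^{n\times d}\to\mathbb R^d$ is *$\kappa$-robust against $\mathcal M$* if
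$$\|F(Y)-\bar X\|^2\le\kappa\,\lambda(X)$$
for every $X$, every $M\in\mathcal M$ and every $M$-corruption $Y$ of $X$. We write $\kappa^*(\mathcal M)$ for the infimum of $\kappa$ over all rules, regardless of their running time.

When $\mathcal M$ consists of all choices of $f$ full rows, this guarantee implies the spectral $(f,\kappa)$-robustness of [6]. To see this, fill the malicious rows of $X$ with the honest average.

**Theorem 1 ($\kappa$-robustness of GAMA).** *For all $n$ and $d$, GAMA$(t,\delta)$ is $\kappa$-robust against the family of all patterns that have a $(t,\delta)$-cover, with*
$$\kappa=36\,t/\delta^2 .$$

*Proof.* See Appendix A.2.

Our main result is the converse: every anonymous threat model that can be withstood has such covers.

**Theorem 2 (Universality of GAMA).** *There is an absolute constant $C$ with the following property. For each $K>0$ there are $t$ and $\delta$, depending only on $K$, such that for all $n,d$ and every anonymous $\mathcal M$ with $\kappa^*(\mathcal M)\le K$:*

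1. *every pattern in $\mathcal M$ has a $(t,\delta)$-cover;*
2. *GAMA$(t,\delta)$ is $CKe^{CK^5}$-robust against $\mathcal M$.*

*Proof.* See Appendix A.3.

**Theorem 3 (An exponential loss is necessary).** *For every integer $m\ge4$ there are two anonymous threat models on the same clients and coordinates, each with $\kappa^*\le12m^3$, such that any rule that is $\kappa$-robust against both has $\kappa\ge\frac13\lfloor(4/3)^{m/6}\rfloor$.*

*Proof.* See Appendix A.4.

*Remark.* **(1) Characterization.** A collection of anonymous threat models, of any sizes, has bounded $\kappa^*$ if and only if all its patterns have $(t,\delta)$-covers for one pair $(t,\delta)$. **(2) Computation.** No anonymous threat model requires superpolynomial time to obtain a dimension-free coefficient. **(3) Price of universality.** For large $K$, the best coefficient achievable from $K$ alone lies between $\exp(\Omega(K^{1/3}))$ and $\exp(O(K^5))$.

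For block attacks the answer is much sharper. Let $\varepsilon=f/n$. Given a partition $I_1,\dots,I_G$ of $[d]$, consider the patterns $\bigcup_gS_g\times I_g$ with $|S_g|\le f$ for every $g$.

- $\mathcal K_G$ consists of these patterns for one *known* partition into $G$ nonempty blocks, such as the layers.
- $\mathcal H_G$ consists of these patterns for all partitions into at most $G$ blocks, so the blocks are *hidden*.

**Theorem 4 (Price of unknown granularity).** *Let $\delta>0$, $1\le f\le(\frac12-2\delta)n$ and $\min\{n,d\}\ge G^2$. Then*
$$\kappa^*(\mathcal K_G)=\Theta(\varepsilon G),\qquad \kappa^*(\mathcal H_G)=\Theta(\varepsilon G+\varepsilon^2G^2),$$
*with constants depending only on $\delta$. The upper bounds hold for all $n,d$. The first is attained by running GAMA on each block, and the second by running it on the whole matrix.*

*Proof.* See Appendix A.5.

*Remark.* **(1) When layer-wise aggregation is right.** If the attacker is confined to the known layers, treating them separately is order-optimal. **(2) Two candidate partitions suffice.** The quadratic lower bound already holds for a $G\times G$ weight matrix that is attacked either by rows or by columns. **(3) Unknown $G$.** If a bound $\sigma^2\ge\lambda(X)$ is available, fix $\ell=\sigma^2$, use $\sigma^2$ in place of $\lambda(Y)$ in $B$, and minimize $t$ instead. The resulting functional is feasible for the true $t$, so the proof of Theorem 1 bounds the squared error by $36t\sigma^2/\delta^2$. One rule then serves every $G$.

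### 4.2 Resilience analysis of FL with GAMA

Client $i$ holds a differentiable loss $\mathcal L_i$, and $\mathcal L=\mathbb E_i\mathcal L_i$. In each round the server broadcasts a model $\theta$. It receives a corruption of the matrix $X(\theta)$ whose rows are $\nabla\mathcal L_i(\theta)$. The pattern in $\mathcal M$ may change from round to round.

**Assumption 1 (Smoothness).** $\mathcal L$ is bounded below and has a $\mu$-Lipschitz gradient.

**Assumption 2 (Bounded heterogeneity).** For some $\zeta>0$, $\lambda(X(\theta))\le\zeta^2$ for all $\theta$.

**Definition 3 (Resilience, after [23]).** An algorithm is *$(\mathcal M,R)$-resilient* if its output satisfies $\mathbb E\|\nabla\mathcal L(\tilde\theta)\|^2\le R$ under every such attack.

**Theorem 5 (Byzantine resilience).** *Suppose Assumptions 1 and 2 hold.*

1. *Let $F$ be $\kappa$-robust against $\mathcal M$. Iterate $\theta^{\tau+1}=\theta^\tau-F(Y^\tau)/\mu$, and output a uniformly random one of $\theta^0,\dots,\theta^{T-1}$. This algorithm is $(\mathcal M,R)$-resilient with*
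$$R=\frac{2\mu(\mathcal L(\theta^0)-\inf\mathcal L)}{T}+\kappa\zeta^2 .$$
2. *If $R<\kappa^*(\mathcal M)\zeta^2/4$, then no algorithm that sees only these reports is $(\mathcal M,R)$-resilient on all instances, however many rounds it uses.*

*Proof.* See Appendix A.6.

*Remark.* In the setting of Theorem 4, the optimal error floor against hidden blocks is $\Theta((\varepsilon G+\varepsilon^2G^2)\zeta^2)$, and FL with GAMA reaches it. More generally, FL with GAMA has a dimension-free floor against an anonymous threat model whenever any such algorithm does.

## 5. Evaluation

Our comparison is analytical, and we report no experiments.

**Proposition 1 (Rules with a fixed granularity).** *Let $1\le f<n/2$ and $g=\lceil n/f\rceil$.*

1. *Suppose that, on some layer with at least $g$ coordinates, a rule returns a convex combination of the received layers, possibly after Top-$k$ sparsification with $k\ge1$. Then it has no finite coefficient against $\mathcal H_G$ for $G\ge g$.*
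2. *A rule that computes each output coordinate from the corresponding column alone has coefficient $\Omega(\varepsilon\min\{n,d\})$, even against $\mathcal H_1$.*

*Proof.* (1) Let $X=0$, and split the clients into $g$ groups of size at most $f$. Group $r$ reports the $r$-th basis vector of the layer. This is an attack in $\mathcal H_G$, and Top-$k$ leaves the reports unchanged. Every convex combination of them is nonzero, although $\bar X=0$ and $\lambda(X)=0$.

(2) Apply the known-block construction of Appendix A.5 with $\min\{n,d\}$ blocks. It gives a matrix $U$ with at most $f$ nonzero entries per column, $\bar U\neq 0$, and $\|\bar U\|^2\ge\Omega(\varepsilon\min\{n,d\})\,\lambda(U)$. Each column, padded with zero columns, is an $\mathcal H_1$-corruption of $0$. A rule with a finite coefficient must therefore map that column to 0. Hence $F(U)=0$, and the input $X=Y=U$ gives the bound. ∎

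**Table 1.** Coefficients against $G\ge\lceil1/\varepsilon\rceil$ hidden blocks, in the setting of Theorem 4.

| Rule | Coefficient |
|---|---|
| Selecting and averaging whole updates | $\infty$ |
| Selecting and averaging layers of width at least $\lceil1/\varepsilon\rceil$, as in LASA | $\infty$ |
| Any coordinate-wise rule | $\Omega(\varepsilon\min\{n,d\})$ |
| **GAMA** | $O(\varepsilon^2G^2)$ |
| Any rule | $\Omega(\varepsilon^2G^2)$ |

## 6. Conclusion

An aggregation rule does not have to choose a granularity. Covers describe exactly the anonymous threat models that permit dimension-free aggregation, and one polynomial-time rule handles all of them. Against hidden blocks, that rule is optimal up to constants. Its semidefinite program is far too large for present-day models, so a practical implementation remains open. The exact exponent between Theorems 2 and 3 is also open.

## References

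[1] J. Xu, Z. Zhang, R. Hu. Achieving Byzantine-resilient federated learning via layer-adaptive sparsified model aggregation. arXiv:2409.01435, 2024.

[2] D. Yin, Y. Chen, K. Ramchandran, P. Bartlett. Byzantine-robust distributed learning: Towards optimal statistical rates. ICML, 2018.

[3] P. Blanchard, E. M. El Mhamdi, R. Guerraoui, J. Stainer. Machine learning with adversaries: Byzantine tolerant gradient descent. NeurIPS, 2017.

[4] I. Diakonikolas, G. Kamath, D. Kane, J. Li, A. Moitra, A. Stewart. Being robust (in high dimensions) can be practical. ICML, 2017.

[5] J. Steinhardt, M. Charikar, G. Valiant. Resilience: A criterion for learning in the presence of arbitrary outliers. ITCS, 2018.

[6] Y. Allouah, R. Guerraoui, N. Gupta, R. Pinot, J. Stephan. On the privacy-robustness-utility trilemma in distributed learning. ICML, 2023.

[7] R. Gaucher, A. Dieuleveut, H. Hendrikx. From inexact gradients to Byzantine robustness: Acceleration and optimization under similarity. arXiv:2602.03329, 2026.

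[8] S. Choudhary, A. Kolluri, P. Saxena. Attacking Byzantine robust aggregation in high dimensions. IEEE S&P, 2024.

[9] C. Xie, O. Koyejo, I. Gupta. Generalized Byzantine-tolerant SGD. arXiv:1802.10116, 2018.

[10] F. Alqallaf, S. Van Aelst, V. Yohai, R. Zamar. Propagation of outliers in multivariate data. Annals of Statistics, 2009.

[11] Z. Liu, J. Park, T. Rekatsinas, C. Tzamos. On robust mean estimation under coordinate-level corruption. ICML, 2021.

[12] L. Hu, O. Reingold. Robust mean estimation on highly incomplete data with arbitrary outliers. AISTATS, 2021.

[13] T. Pittas, A. Pensia. Optimal robust estimation under local and global corruptions: Stronger adversary and smaller error. arXiv:2410.17230, 2024.

[14] K. A. Verchand, A. Pensia, S. Haque, R. Kuditipudi. High-dimensional estimation with missing data: Statistical and computational limits. arXiv:2603.16712, 2026.

[15] D. Donoho, R. Liu. The "automatic" robustness of minimum distance functionals. Annals of Statistics, 1988.

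[16] A. Pietsch. Absolut $p$-summierende Abbildungen in normierten Räumen. Studia Mathematica, 1967.

[17] J. Chen, G. Valiant, P. Valiant. Worst-case analysis for randomly collected data. NeurIPS, 2020.

[18] N. Linial, S. Mendelson, G. Schechtman, A. Shraibman. Complexity measures of sign matrices. Combinatorica, 2007.

[19] S. Hopkins, J. Li. Mixture models, robustness, and sum of squares proofs. STOC, 2018.

[20] P. Kothari, J. Steinhardt, D. Steurer. Robust moment estimation and improved clustering via sum of squares. STOC, 2018.

[21] A. Marcus, D. Spielman, N. Srivastava. Interlacing families IV: Bipartite Ramanujan graphs of all sizes. SIAM Journal on Computing, 2018.

[22] M. Ledoux, M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

[23] Y. Allouah, S. Farhadkhani, R. Guerraoui, N. Gupta, R. Pinot, J. Stephan. Fixing by mixing: A recipe for optimal Byzantine ML under heterogeneity. AISTATS, 2023.

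## A. Appendix

### A.1 Proof preliminaries

Let $\vartheta(M)$ be the least $K\ge0$ such that $\|\bar U\|^2\le K\lambda(U)$ for every matrix $U$ supported on $M$. Put $\vartheta(M)=\infty$ if there is no such $K$.

**Lemma 1.** *Let $\vartheta^*=\max_{M,M'\in\mathcal M}\vartheta(M\cup M')$. Then $\vartheta^*\le\kappa^*(\mathcal M)\le4\vartheta^*$.*

*Proof.* Write a matrix $U$ supported on $M\cup M'$ as $U_1+U_2$, with $U_1$ supported on $M$ and $U_2$ on $M'$. Then $Y=U_2-U_1$ is an $M$-corruption of $U$ and an $M'$-corruption of $-U$. Any $\kappa$-robust rule therefore satisfies
$$2\|\bar U\|^2\le\|F(Y)-\bar U\|^2+\|F(Y)+\bar U\|^2\le2\kappa\lambda(U).$$

For the upper bound, choose $X'$ of least $\lambda$ among the matrices of which $Y$ is a permitted corruption, and output $\bar X'$. The minimum exists because $\sqrt\lambda$ is a seminorm and the candidates form a finite union of affine subspaces. The difference $X'-X$ is supported on a union of two patterns, and $\lambda(X'-X)\le4\lambda(X)$. ∎

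**Lemma 2.** *For finite $K$, we have $\vartheta(M)\le K$ if and only if there are vectors $a_i,b_j$ with*
$$\langle a_i,b_j\rangle=1\ \text{ on }M,\qquad\|b_j\|\le1,\qquad\mathbb E_ia_i=0,\qquad\mathbb E_i\|a_i\|^2\le K.$$

*Proof.* Suppose the vectors exist, and let $U$ be supported on $M$. Then
$$\bar U_j=\mathbb E_i\langle a_i,b_j\rangle U_{ij}=\mathbb E_i\langle a_i,b_j\rangle(U_{ij}-\bar U_j).$$
Put $u^k=(\bar U_jb_{jk})_j$, so that $\sum_k\|u^k\|^2\le\|\bar U\|^2$. By Cauchy–Schwarz,
$$\|\bar U\|^2=\sum_k\mathbb E_i\,a_{ik}\langle U_i-\bar U,u^k\rangle\le\sqrt{K\lambda(U)}\,\|\bar U\|.$$

Conversely, suppose $\vartheta(M)\le K$. For $u\in\mathbb R^n$, write $\bar u$ for its mean and $u^\circ=u-\bar u\mathbf 1$. Call $u$ *admissible* if it is supported on $M_j=\{i:(i,j)\in M\}$ for some $j$. We claim that every finite list of admissible vectors satisfies
$$\sum_k\bar u_k^2\le\frac Kn\Big\|\sum_ku_k^\circ u_k^{\circ\top}\Big\|_{\rm op}.\tag{1}$$
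With at most one vector per column $j$, this is the definition of $\vartheta$. If several vectors belong to the same column, replace them by $u=\sum c_ku_k$, where $c$ is a unit vector with $\sum c_k\bar u_k=(\sum\bar u_k^2)^{1/2}$. This preserves the left side of (1). By Cauchy–Schwarz, $u^\circ u^{\circ\top}\preceq\sum u_k^\circ u_k^{\circ\top}$, so it does not increase the right side. The claim follows.

Let $\rho$ range over positive semidefinite $n\times n$ matrices of trace one, and $w$ over probability vectors. For any finite list, the minimax theorem gives
$$\max_\rho\min_k\Big(\tfrac Kn u_k^{\circ\top}\rho u_k^\circ-\bar u_k^2\Big)=\min_w\Big(\tfrac Kn\Big\|\sum_kw_ku_k^\circ u_k^{\circ\top}\Big\|_{\rm op}-\sum_kw_k\bar u_k^2\Big).$$
The right side is nonnegative by (1), applied to the vectors $\sqrt{w_k}\,u_k$. By compactness, one $\rho$ works for all admissible vectors. In other words, the linear map $Au=\sqrt{K/n}\,\rho^{1/2}u^\circ$ satisfies $|\bar u|\le\|Au\|$ for every admissible $u$.

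For each $j$, the functional $Au\mapsto\bar u$, with $u$ supported on $M_j$, is thus well defined and has norm at most one. Represent it by a vector $b_j$ with $\|b_j\|\le1$, and put $a_i=nAe_i$. Then $\langle a_i,b_j\rangle=1$ on $M$. Moreover, $\mathbb E_ia_i=A\mathbf 1=0$ and $\mathbb E_i\|a_i\|^2=n\|A\|_F^2\le K$. ∎

### A.2 Proof of Theorem 1

Let $Y$ be an $M$-corruption of $X$. Let $(a_i,b_j)$ be a $(t,\delta)$-cover of $M$, normalized as after Definition 1. Write $\lambda=\lambda(X)$.

**The chosen level satisfies $\ell\le\lambda$.** This is immediate if $\lambda\ge\lambda(Y)$. Otherwise, evaluation at $(X,a,b)$ satisfies (P1)–(P5) at level $\lambda$. It also satisfies (P6), because every column has an entry outside $M$, $|X_{ij}-\bar X_j|\le\sqrt{n\lambda}$, and $\|a_i\|^4\le nt$.

**An identity.** Define
$$\Delta=\mathbb E_i\hat X_i-\bar X,\qquad N_i=X_i-\bar X,\qquad\hat N_i=\hat X_i-\mathbb E_{i'}\hat X_{i'},\qquad W_{ij}=(1-Z_{ij})(1-\hat Z_{ij}),$$
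and let $D=\tilde{\mathbb E}\|\Delta\|^2$. By (P1), the squared error $\|\tilde{\mathbb E}\Delta\|^2$ is at most $D$.

We have $(1-Z_{ij})(Y_{ij}-X_{ij})=0$ for all $i,j$. Hence (P2) gives $\tilde{\mathbb E}[\Delta_jW_{ij}(\hat X_{ij}-X_{ij})]=0$. Substitute $\hat X_{ij}-X_{ij}=\Delta_j+\hat N_{ij}-N_{ij}$, average over $i$ and sum over $j$. Since $\mathbb E_iN_i=\mathbb E_i\hat N_i=0$, we obtain
$$\sum_j\tilde{\mathbb E}\big[\Delta_j^2\,\mathbb E_iW_{ij}\big]=\sum_j\tilde{\mathbb E}\big[\Delta_j\,\mathbb E_i(W_{ij}-1)(N_{ij}-\hat N_{ij})\big].\tag{2}$$

**The left side of (2).** We use the polynomial identity
$$2W_{ij}=\big(\tfrac12-Z_{ij}^2\big)+\big(\tfrac12-\hat Z_{ij}^2\big)+(1-Z_{ij}-\hat Z_{ij})^2.$$
Multiply it by $\Delta_j^2$, average over $i$ and apply $\tilde{\mathbb E}$. The first two terms each contribute at least $\delta\,\tilde{\mathbb E}\Delta_j^2$, by Definition 1 and (P3) respectively. The third is nonnegative by (P1). So the left side of (2) is at least $\delta D$.

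**The right side of (2).** We have $W_{ij}-1=\langle c_i,h_j\rangle$, where
$$c_i=(a_i\otimes\hat a_i,\,-a_i,\,-\hat a_i),\qquad h_j=(b_j\otimes\hat b_j,\ b_j,\ \hat b_j).$$
The entries of these vectors have degree at most one. By (P4) and $\tilde{\mathbb E}(\|a_i\|^2-\|\hat a_i\|^2)^2\ge0$,
$$\tilde{\mathbb E}\,\mathbb E_i\|c_i\|^2=\tilde{\mathbb E}\,\mathbb E_i\big(\|a_i\|^2\|\hat a_i\|^2+\|a_i\|^2+\|\hat a_i\|^2\big)\le3t.$$
Put $u^k=(\Delta_jh_{jk})_j$, whose entries have degree at most two. By (P1), (P3) and $\|b_j\|\le1$,
$$\sum_k\tilde{\mathbb E}\|u^k\|^2=\sum_j\tilde{\mathbb E}\big[\Delta_j^2\|h_j\|^2\big]\le3D.$$

Let $Q$ be either $N$ or $-\hat N$. Then
$$\tilde{\mathbb E}\,\mathbb E_i\langle Q_i,u^k\rangle^2\le\lambda\,\tilde{\mathbb E}\|u^k\|^2.$$
For $N$ this follows from (P1) and $\Sigma(X)\preceq\lambda I$. For $\hat N$ it follows from (P5) and $\ell\le\lambda$.

By (P1), Cauchy–Schwarz holds for $\tilde{\mathbb E}$ on polynomials of degree at most three. Therefore
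$$\sum_j\tilde{\mathbb E}\big[\Delta_j\mathbb E_i\langle c_i,h_j\rangle Q_{ij}\big]=\sum_k\mathbb E_i\tilde{\mathbb E}\big[c_{ik}\langle Q_i,u^k\rangle\big]\le\sqrt{3t}\,\sqrt{3\lambda D}.\tag{3}$$
Adding (3) for the two choices of $Q$ gives $\delta D\le6\sqrt{t\lambda D}$. Hence $D\le36t\lambda/\delta^2$. ∎

### A.3 Proof of Theorem 2

Fix $M\in\mathcal M$. For a permutation $\pi$ of the clients, write $\pi M=\{(\pi(i),j):(i,j)\in M\}$. Anonymity and Lemma 1 give $\vartheta(M\cup\pi M)\le K$ for every $\pi$.

Suppose first that $K\le1/4$. In Lemma 2, every client touched by $M$ has $\|a_i\|\ge1$, so there are at most $Kn$ such clients. The indicator of this set, together with $b_j=1$, is a $(K,1/4)$-cover. Theorem 1 gives $\kappa\le576K$.

From now on let $K>1/4$, and put $c=1/(2+2K)\ge1/(10K)$.

**Step 0: the factorization norm.** Let $\gamma_2(A)$ be the minimum of $\max_i\|\alpha_i\|\cdot\max_j\|\beta_j\|$ over all factorizations $A_{ij}=\langle\alpha_i,\beta_j\rangle$. This is a norm. It is unchanged by row permutations and does not increase when columns are deleted. We use three further facts.

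- **(a)** It is submultiplicative under entrywise products. To see this, take tensor products of the factors.
- **(b)** If the columns split into $q$ groups, each of norm at most $\Gamma$, then $\gamma_2(A)\le\Gamma\sqrt q$. To see this, scale so that $\|\beta_j\|\le1$, place the $q$ factorizations in orthogonal subspaces, and concatenate the row vectors.
- **(c)** If $\gamma_2(A)\le1$, then any set of columns that is $\xi$-separated in the norm $(\mathbb E_iu_i^2)^{1/2}$ has at most $\exp(C_0/\xi^2)$ elements.

Fact (c) follows from Sudakov's inequality [22]. For a standard Gaussian vector $g$ and a $\xi$-separated set $V$ in Euclidean space, it states that $\xi\sqrt{\log|V|}\le\sqrt{C_0}\;\mathbb E\max_{v\in V}\langle g,v\rangle$, with $C_0$ absolute. For the columns of $A/\sqrt n$, this expectation is at most $\mathbb E\|n^{-1/2}\sum_ig_i\alpha_i\|\le1$.

**Step 1: clean weight outside any set of about half the clients.** We claim that for every $S\subseteq[n]$ with $|S|\le(\frac12+\frac c4)n$ there is a matrix $A^S\in[0,1]^{n\times d}$ with
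$$\gamma_2(A^S)\le1,\qquad A^S=0\text{ on }M,\qquad\frac1n\sum_{i\notin S}A^S_{ij}\ge\frac c4\quad\text{for all }j.\tag{4}$$

Choose $\pi$ with $|S\cap\pi(S)|=\max\{0,2|S|-n\}\le cn/2$. Apply Lemma 2 to $M\cup\pi M$ and define
$$A_{ij}=\frac{(1-\langle a_i,b_j\rangle)^2}{2(1+\|a_i\|^2)}.$$
This is the squared inner product of $(1,-a_i)/\sqrt{1+\|a_i\|^2}$ and $(1,b_j)/\sqrt2$. So $0\le A_{ij}\le1$, and $\gamma_2(A)\le1$ by (a). Also, $A$ vanishes on $M\cup\pi M$. Since $\mathbb E_ia_i=0$, Cauchy–Schwarz gives
$$1=\big(\mathbb E_i(1-\langle a_i,b_j\rangle)\big)^2\le2(1+K)\,\mathbb E_iA_{ij},$$
that is, $\mathbb E_iA_{ij}\ge c$.

Put $A^S_{ij}=(A_{ij}+A_{\pi(i)j})/2$. It has the first two properties in (4). For the third,
$$\frac1n\sum_{i\notin S}A^S_{ij}\ge\frac1{2n}\sum_{i\notin S\cap\pi(S)}A_{ij}\ge\frac12\Big(c-\frac c2\Big)=\frac c4.$$

**Step 2: reaching a majority in every column.** Different columns may need different sets $S$. We bound the number of sets needed by building a tree.

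Each node is a pair $(J,S)$ with $J\subseteq[d]$ and $S\subseteq[n]$, and the root is $([d],\emptyset)$. A node is a leaf if $|S|>(\frac12+\frac c4)n$.

At any other node, let $\xi=c^2/128$ and take a maximal $\xi$-separated set among the columns of $A^S$ indexed by $J$. Assign each $j\in J$ to a representative $j_*$ in this set at distance at most $\xi$. For each representative, let $J'$ be the set of columns assigned to it, and put
$$S'=\{i\notin S:A^S_{ij_*}\ge c/8\}.$$
Create the child $(J',S\cup S')$.

By (4) and $A^S\le1$, we have $|S'|\ge cn/8$. So the tree has depth at most $8/c$. By (c), it has at most $\exp(O(c^{-5}))$ leaves. The column sets of the leaves partition $[d]$.

For $j\in J'$, Markov's inequality shows that at most $n\xi^2/(c/16)^2=c^2n/64$ clients in $S'$ have $A^S_{ij}<c/16$. Along a path from the root, these exceptions total at most $cn/8$.

Now let $j$ belong to a leaf, and let $S_1,\dots,S_m$ be the client sets of the proper ancestors of that leaf. The leaf's own client set is the union of the sets $S'$ along the path. Hence
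$$\#\Big\{i:\max_{r\le m}A^{S_r}_{ij}\ge\frac c{16}\Big\}\ge\Big(\frac12+\frac c8\Big)n.\tag{5}$$

**Step 3: the cover.** Let $p=\lceil(8/c)\ln(16/c)\rceil$. On the columns of this leaf, define
$$Z_{ij}=\prod_{r=1}^m\big(1-A^{S_r}_{ij}\big)^p\in[0,1].$$
Then $Z=1$ on $M$. Every client counted in (5) has $Z_{ij}^2\le e^{-pc/8}\le c/16$. Therefore
$$\mathbb E_iZ_{ij}^2\le\frac12-\frac c8+\frac c{16}=\frac12-\frac c{16}.$$

By (a), the restriction of $Z$ to one leaf has norm at most $2^{pm}\le2^{8p/c}$. By (b), $\gamma_2(Z)\le\exp(O(c^{-5}))$. Scaling a factorization so that $\|b_j\|\le1$ gives a $(t,\delta)$-cover with $t=\exp(O(K^5))$ and $\delta=c/16$. Theorem 1 completes the proof. ∎

### A.4 Proof of Theorem 3

Let $d=\lfloor(4/3)^{m/6}\rfloor$. We first choose sets $T_1,\dots,T_d\subseteq[m]$ with the following property:

> (∗) For every permutation $\sigma$ of $[m]$, fewer than $m$ indices $j$ satisfy $T_j\cap\sigma(T_j)=\emptyset$. The same holds for the complements of the $T_j$.

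Pick the sets independently and uniformly at random. For fixed $\sigma$, the cycle decomposition provides at least $m/3$ disjoint sets of the form $\{x,\sigma(x)\}$. Each lies inside $T_j$ with probability at least $1/4$. So $T_j\cap\sigma(T_j)=\emptyset$ has probability at most $(3/4)^{m/3}$. Thus (∗) fails with probability at most
$$2\,m!\binom dm(3/4)^{m^2/3}\le2d^m(3/4)^{m^2/3}\le2(3/4)^{m^2/6}<1.$$

The clients are the pairs $i=(x,\omega)\in[m]\times\{1,2,3,4\}^d$. Define
$$M=\{(i,j):\omega_j=1,\ x\notin T_j\},\qquad M'=\{(i,j):\omega_j=1,\ x\in T_j\}.$$
Let $\mathcal M$ and $\mathcal M'$ be their orbits under permutations of the clients.

**The two models together.** The indicator matrix $U$ of $M\cup M'$ has $\|\bar U\|^2=d/16$ and $\Sigma(U)=\frac3{16}I$. By Lemma 1, $\kappa^*(\mathcal M\cup\mathcal M')\ge d/3$.

**Each model alone.** Fix $\pi$. Let $x(i)$ be the first component of client $i$, and let $x'(i)=x(\pi^{-1}(i))$. The set
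$$R_j=\{i:x(i)\in T_j,\ x'(i)\in T_j\}$$
avoids $M\cup\pi M$ in column $j$.

For uniform $i$, both $x(i)$ and $x'(i)$ are uniform on $[m]$. By Birkhoff's theorem, the pair has the law of $(x,\sigma(x))$, where $x$ is uniform and $\sigma$ is an independent random permutation. Hence
$$|R_j|/n\ge\Pr[T_j\cap\sigma(T_j)\ne\emptyset]/m.$$
If $|R_j|<n/(2m)$, the intersection is therefore empty with probability above $1/2$. By (∗), this happens for fewer than $2m$ columns. For these columns, redefine $R_j$ as the set of all clients outside $M\cup\pi M$ in column $j$. This set has size at least $n/2$.

Put $Z_{ij}=1-\frac n{|R_j|}\mathbf 1\{i\in R_j\}$. Then $Z=1$ on $M\cup\pi M$. Each column has mean zero and mean square at most $2m$. The columns that were not redefined are functions of $(x,x')$, so all the columns span a space of dimension at most $m^2+2m$.

Take a basis $(\varphi_k)$ of this space that is orthonormal for $\mathbb E_i$. Let $a_i=\sqrt{2m}\,(\varphi_k(i))_k$, and let $b_j$ be the coefficient vector of column $j$ divided by $\sqrt{2m}$. Lemma 2 gives
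$$\vartheta(M\cup\pi M)\le2m(m^2+2m)\le3m^3.$$
Since $\vartheta$ is invariant under client permutations, Lemma 1 gives $\kappa^*(\mathcal M)\le12m^3$. The same argument with the complements of the $T_j$ applies to $\mathcal M'$. ∎

### A.5 Proof of Theorem 4

Write $s=\varepsilon G$.

**Upper bounds.** Let $M=\bigcup_gS_g\times I_g$, and let $r_i$ be the number of sets $S_g$ that contain $i$. Then $\mathbb E_ir_i\le s$. Call $i$ *heavy* if $r_i>s/\delta$. Heavy clients also have $r_i\ge1$, so by Markov's inequality their fraction is at most $\min\{\delta,s\}$.

With orthonormal vectors $e_0,\dots,e_G$, set
$$b_j=\frac{e_0+e_g}{\sqrt2}\quad(j\in I_g),\qquad a_i=\begin{cases}\sqrt2\,e_0&\text{if }i\text{ is heavy},\\ \sqrt2\sum_{g:\,i\in S_g}e_g&\text{otherwise}.\end{cases}$$
For $j\in I_g$, column $j$ of $Z$ is the indicator of the union of $S_g$ and the heavy clients. Its mean square is at most $\varepsilon+\delta\le\frac12-\delta$. Moreover, $\|a_i\|^4$ equals $4$ for heavy clients and $4r_i^2\le4sr_i/\delta$ for the others. This is a $(4s+4s^2/\delta,\ \delta)$-cover, and Theorem 1 gives
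$$\kappa^*(\mathcal H_G)\le144\,(s+s^2/\delta)/\delta^2 .$$

For known blocks, apply this bound with $G=1$ to each block and add the squared errors. Restricting to a block does not increase $\lambda$, so the coefficient is at most $144\,s(1+\varepsilon/\delta)/\delta^2$.

**Lower bounds for $s<32$.** Choose $G'=\min\{G,\lfloor n/f\rfloor\}$ disjoint sets of $f$ clients. Use their indicators as columns of $U$, in $G'$ different blocks, and let the other columns be zero. Then $\|\bar U\|^2=G'\varepsilon^2$ and $\lambda(U)\le\varepsilon$. By Lemma 1, both coefficients are at least $\varepsilon G'\ge\min\{s,1/2\}$. In this range, that is $\Omega(s+s^2)$.

**Adjusting the number of clients.** Suppose $U$ has $m\le n$ rows and $\|\bar U\|^2\ge R\lambda(U)$, with $R\ge4$. Form an $n$-row matrix $U'$ by repeating each row $\lfloor n/m\rfloor$ or $\lceil n/m\rceil$ times. This reweights the rows by a density $\phi$ with values in $[1/2,2]$. Hence $\lambda(U')\le2\lambda(U)$. Averaging over the original rows, we also have
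$$\|\bar U'-\bar U\|=\|\mathbb E_i(\phi_i-1)(U_i-\bar U)\|\le\sqrt{\lambda(U)}\le\|\bar U\|/2.$$
Consequently,
$$\|\bar U'\|^2\ge(R/8)\,\lambda(U').\tag{6}$$

**Known blocks, $s\ge32$.** Let $k=\lfloor s/2\rfloor\ge16$. Marcus, Spielman and Srivastava [21] proved that for every $k\ge3$ and every $G$, some sum of $k$ permutation matrices of order $G$ has norm at most $2\sqrt{k-1}$ on $\mathbf 1^\perp$.

Let $V$ be $G/k$ times such a sum. Each column of $V$ has mean one and at most $k$ nonzero entries. With $J$ the all-ones matrix,
$$\|\bar V\|^2=G,\qquad\lambda(V)=\|V-J\|_{\rm op}^2/G\le4G/k.$$
After the rows are repeated, each column has at most $2nk/G\le f$ nonzero entries. Place one column in each block, and let the other columns be zero. Lemma 1 and (6) give $\kappa^*(\mathcal K_G)\ge k/32=\Omega(s)$. So far we have used only $\min\{n,d\}\ge G$.

**Hidden blocks, $s\ge32$.** Index both rows and columns by $[G]^2$, and put
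$$U_{(x,y),(g,h)}=1-(1-V_{xg})(1-V_{yh}).$$
Every column has mean one, and the centered matrix is $-(J-V)\otimes(J-V)$. Therefore
$$\|\bar U\|^2=G^2,\qquad\lambda(U)=\lambda(V)^2\le16G^2/k^2.$$

The support of $U$ lies in $M\cup M'$, where $M=\{V_{xg}\ne0\}$ and $M'=\{V_{yh}\ne0\}$. The corrupted rows of a column depend only on $g$ in $M$, and only on $h$ in $M'$.

Repeat rows to reach $n\ge G^2$ clients. Each corrupted set then has size at most $kG\cdot2n/G^2\le f$. Pad $U$ with zero columns, assigned to any block. Both patterns now belong to $\mathcal H_G$. Lemma 1 and (6) give $\kappa^*(\mathcal H_G)\ge k^2/128=\Omega(s+s^2)$. ∎

### A.6 Proof of Theorem 5

(1) By smoothness,
$$\mathcal L(\theta^{\tau+1})\le\mathcal L(\theta^\tau)-\frac{\|\nabla\mathcal L(\theta^\tau)\|^2}{2\mu}+\frac{\|F(Y^\tau)-\nabla\mathcal L(\theta^\tau)\|^2}{2\mu}.$$
The last numerator is at most $\kappa\zeta^2$. Summing over $\tau<T$ gives the claim.

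(2) By Lemma 1 and rescaling, there is a matrix $U$ supported on some $M\cup M'$ with $\lambda(U)\le\zeta^2$ and $\|\bar U\|^2>R$. Consider the two instances
$$\mathcal L_i^\pm(\theta)=\tfrac\mu2\|\theta\|^2\pm\langle U_i,\theta\rangle.$$
Both satisfy the assumptions. With $Y$ as in the proof of Lemma 1, the attacker can make client $i$ report $\mu\theta+Y_i$ in either instance. The output then has the same law in both. The two gradients at the output are $\mu\tilde\theta\pm\bar U$, and the average of their squared norms is at least $\|\bar U\|^2>R$. ∎

### A.7 Computational cost of GAMA

There are $O(n(n+d))$ indeterminates, so $\tilde{\mathbb E}$ is described by polynomially many moments. By (P6), these moments lie in an explicit box. For fixed $\ell$, the remaining constraints are linear equations and linear matrix inequalities.

Measure their violation by the largest absolute residual or the magnitude of the most negative eigenvalue. This is a convex function on the box. The ellipsoid method, with bisection on $\ell$, finds a functional with violation at most $\gamma$, at a level at most $\gamma$ above the optimum. The running time is polynomial in the input length and $\log(1/\gamma)$.

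The proof of Theorem 1 tolerates this error. Fix $\xi\in(0,1)$. In (3), replace Cauchy–Schwarz by $2pq\le\alpha p^2+q^2/\alpha$ with $\alpha=6(\lambda+\xi)/\delta$. For an exactly feasible functional, this gives $D\le36t(\lambda+\xi)/\delta^2$.

In this form, the proof is a linear combination of the constraints whose coefficients have total size at most $(1+\lambda)\,\mathrm{poly}(n,d,B,1/\delta,1/\xi)$. A violation of $\gamma$ adds at most $\gamma$ times this quantity to the bound. Thus, for every $\eta>0$, GAMA meets the guarantee of Theorem 1 up to an additive $\eta(1+\lambda(X))$, in time polynomial in the input length and $\log(1/\eta)$.
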